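# Catastrophes and reserve stocks—When the first fish outside the lake is worth infinity and how a small reserve should be spent

Claude

*Autonomous unpublished manuscript*

**Abstract**

The shadow price of a fish stock can be infinite at zero stock and still matter little for the management of a healthy stock. This paper asks what that infinity implies for fish kept outside the lake, in a reserve that does not reproduce and can be used for restocking. The fishery has linear revenue and strictly concave growth, proportional catastrophes recur at a constant rate, and a small stock grows on average faster than the discount rate. Two results are shown. First, the marginal value of the first fish in reserve is infinite at every positive lake stock if an explicit index $R$ exceeds one, and finite otherwise. The index can exceed one even when each catastrophe kills only a small fixed share of the fish. Second, suppose that $R>1$, that the reserve is never wiped out or hit harder than the lake, and that either $R$ is finite or the lake can collapse totally. Then a small reserve of size $a$ is asymptotically worth a constant times $a^\gamma$, with $\gamma<1$. We determine the exponent and the constant, and give a release rule that attains this value to leading order.

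*JEL classifications:* C61, Q22, Q54

*Keywords:* Catastrophic risk, Fisheries, Restocking, Shadow prices, Singular control

## 1. Introduction

Whether infinite marginal values should influence the management of catastrophic risk has been disputed since the dismal theorem of Weitzman (2009). Nævdal (2016) made two observations about the fishery of Clark and Munro (1975). If a small stock grows faster than the discount rate, its shadow price $\mu(x)$ tends to infinity as $x\to0$. This infinity nevertheless drops out of the optimality conditions before a collapse. If a catastrophe leaves the fraction $Y$ of the stock, an extra fish survives with weight $Y$, and $Y\mu(Yx)\to0$ as $Y\to0$. Nævdal and Skonhoft (2018) extend the first observation to more general payoffs and to a class of age-structured models.

The cancellation occurs because the extra fish shares the fate of the stock. A fish in a holding tank or a gene bank does not. We ask when such a fish inherits the infinite price, how much a small reserve is worth, and how it should be used. If total collapse is possible and the reserve survives it, an infinite marginal value is to be expected. The question has content when catastrophes are partial and recurrent, so that the lake is never empty.

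The paper has two main results. Proposition 2 gives a necessary and sufficient condition, valid for any joint distribution of losses in lake and reserve, for the first fish in reserve to have infinite marginal value. The results cited above locate the infinity at zero stock, in an asset that outgrows the discount rate. Here it appears while the fishery is healthy, in an asset that does not grow at all. Proposition 3 gives the leading term of the value of a small reserve and an asymptotically optimal policy. It requires that the reserve is never wiped out or hit harder than the lake, and a mild condition on the severity of catastrophes. To our knowledge both results are new.

Several earlier contributions are close. Grafton et al. (2009) compute the value of a marine reserve under negative shocks, and Tenhumberg et al. (2004) compute optimal transfers between wild and captive populations. Both studies are numerical. The nearest analytical precedent is in asset pricing. Martin (2013) shows that the price–dividend ratio of a small asset diverges, at a power rate, when a cumulant generating function exceeds the discount rate. Our Eq. (8) is a calculation of the same kind. In his economy, however, marginal utility is unbounded by assumption and dividends are exogenous. Here marginal utility is constant, growth is nonlinear, and the use of the asset is optimized. Our release rule has the form of the sale rule that Hobson and Zhu (2014) obtain for an investor with power utility and a lognormal asset. Our threshold is a discounted relative of Cohen's (1966) harmonic-mean condition for seed dormancy.

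## 2. How an infinite shadow price can reach a healthy fishery—when the first fish in reserve is worth infinity

Let $X_t$ be the stock in the lake and $A_t$ the stock in reserve. The growth function $G$ is $C^2$ and strictly concave on $[0,\infty)$, with $G(0)=G(K)=0$ for some $K>0$. Write $r=G'(0)$. The reserve decays at rate $\delta\ge0$. Between catastrophes,

$$dX=G(X)\,dt-dH+dQ,\qquad dA=-\delta A\,dt-dQ, \tag{1}$$

where $H$ is cumulative harvest and $Q$ is cumulative release.

Catastrophes arrive at the times $\tau_i$ of a Poisson process with rate $\lambda>0$. The $i$th replaces $(X,A)$ by $(Y_iX,Z_iA)$. The pairs $(Y_i,Z_i)$ are independent copies of a pair $(Y,Z)$ in $[0,1]^2$, and are independent of the arrival times.

A policy is a pair of adapted, right-continuous, nondecreasing processes $H,Q$ that keeps both stocks nonnegative. Lump sums are allowed. At any instant a catastrophe acts first, then release, then harvest. With price $p>0$ and discount rate $\rho>0$, define

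$$W(x,a)=\sup E\int_{[0,\infty)}e^{-\rho t}p\,dH_t,\qquad V(x)=W(x,0),\qquad \mu=V'.$$

The function $W$ is concave, since one can average two policies and harvest the extra growth that concavity of $G$ provides. We also consider a *refillable* reserve of capacity $a$, for which $Q$ need only have locally finite variation and $0\le A_t\le a$. Its value, starting full, is $\widehat W(x,a)\ge W(x,a)$.

We assume throughout that

$$r-\lambda E(1-Y)>\rho. \tag{2}$$

The left side of the equation

$$r\theta-\lambda(1-EY^\theta)=\rho \tag{3}$$

is convex in $\theta$ and has a nonpositive limit at zero. By Eq. (2), there is therefore a unique root $\theta\in(0,1)$.

Define

$$\mathcal LB=G(x)B_x-\delta aB_a+\lambda E\,B(Yx,Za)-(\lambda+\rho)B.$$

Starting from $(x,a)$, every policy stays in the box $[0,\bar x]\times[0,\bar a]$ if $\bar a\ge a$ and $\bar x\ge\max(x,K)+\bar a$. This is because $X+A$ cannot increase while $X\ge K$. We use the following standard verification argument, proved in Appendix A.

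**Lemma 1.** Let $B\ge0$ be continuous on such a box. Suppose that either

(i) $B$ is $C^1$ away from the origin, or

(ii) $Z>0$ almost surely, $a<\bar a$, and $B$ is $C^1$ where its second argument is positive.

If $\mathcal LB\le0$ and $B_a\ge B_x\ge p$ on the set named in (i) or (ii), then $W(x,a)\le B(x,a)$. In case (i), if $B_a=B_x$, then also $\widehat W(x,a)\le B(x,a)$.

If Eq. (2) fails, Lemma 1 gives $W=p(x+a)$, so nothing of interest is excluded by assuming it.

We first describe the lake without a reserve. Results of this type are familiar (Reed, 1979; Alvarez and Rakkolainen, 2009) and we claim no novelty for it. Appendix A proves the form we need.

**Proposition 1.** There is a level $b\in(0,K)$ such that it is optimal to harvest everything above $b$ and nothing below. The function $V$ is concave and $C^2$ on $(0,\infty)$, with $\mu>p$ on $(0,b)$ and $\mu=p$ on $[b,\infty)$. Moreover, $\mathcal LV=0$ on $(0,b]$, $\mathcal LV<0$ on $(b,\infty)$, and for some $v>0$,

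$$V(x)=vx^\theta+V_1(x),\qquad V_1\in C^1[0,\infty),\quad V_1(0)=0. \tag{4}$$

Both of Nævdal's observations thus hold here: $\mu(0+)=\infty$, and $y\mu(yx)=O(y^\theta)$ as $y\to0$. For a fish in reserve, the relevant product is $Z\mu(Yx)$. This leads to the index

$$R=\frac{\lambda}{r+\delta}\,E\big[ZY^{\theta-1}-Y^\theta\big], \tag{5}$$

where $ZY^{\theta-1}$ is read as $\infty$ if $Y=0<Z$ and as $0$ if $Z=0$. We shall also need the concave function

$$\Gamma(s)=\lambda E\big[(Y+(Z-Y)s)^\theta-Y^\theta\big]-\theta(r+\delta)s,\qquad 0\le s\le1. \tag{6}$$

It satisfies $\Gamma(0)=0$ and $\Gamma'(0+)=\theta(r+\delta)(R-1)$.

**Proposition 2.** Assume Eq. (2). For every $x>0$,

$$\lim_{a\downarrow0}\frac{W(x,a)-V(x)}{a}=\infty\quad\Longleftrightarrow\quad R>1.$$

If $R\le1$, then even $\widehat W(x,a)-V(x)=O(a)$, so the threshold is the same for a refillable reserve.

**Proof.** Suppose that $R\le1$, so that $\Gamma\le0$. Let $a\le1$ and $\bar x=\max(x,K)+1$. At a point $(x',a')\ne(0,0)$ of $[0,\bar x]\times[0,a]$, put $m=x'+a'$ and $s=a'/m$. Then

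$$\mathcal L[V(x'+a')]=(\mathcal LV)(m)+[G(x')-G(m)-\delta a']\mu(m)+\lambda E[V(Yx'+Za')-V(Ym)].$$

Insert $G(x')-G(m)=-ra'+O(a'm)$ and Eq. (4). Since $V_1'$ is bounded on bounded sets, we obtain

$$\mathcal L[V(x'+a')]\le(\mathcal LV)(m)+vm^\theta\Gamma(s)+La'\le La, \tag{7}$$

with $L$ independent of $a$. Lemma 1(i) applies to $B=V(x'+a')+La/\rho$ and gives

$$\widehat W(x,a)\le V(x+a)+La/\rho=V(x)+O(a).$$

Now suppose that $R>1$. We may take $x\le b$, since any excess can be harvested at once. Follow the policy of Proposition 1 until a fixed date $t$, release the whole reserve, and then resume that policy. The amount released is $aD_t$, where $D_t=e^{-\delta t}\prod_{\tau_i\le t}Z_i$. The gain over $V(x)$ is

$$e^{-\rho t}E[V(X_t+aD_t)-V(X_t)].$$

Divided by $a$, this increases to $e^{-\rho t}E[D_t\mu(X_t)]$ as $a\downarrow0$, with $\mu(0)=\infty$ and $0\cdot\infty=0$.

By Proposition 1 there is a $c_0>0$ with $\mu(y)\ge c_0y^{\theta-1}$ on $(0,b]$. Also $X_t\le xe^{rt}\prod_{\tau_i\le t}Y_i$. Hence, using Eq. (3),

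$$e^{-\rho t}E[D_t\mu(X_t)]\ge c_0x^{\theta-1}e^{\{r(\theta-1)-\rho-\delta+\lambda(E[ZY^{\theta-1}]-1)\}t}=c_0x^{\theta-1}e^{(r+\delta)(R-1)t}. \tag{8}$$

The date $t$ is arbitrary, so the limit in the proposition is infinite. □

The condition does not involve the price, the carrying capacity or the current stock. When $R>1$, a lake at its target level $b$ values an extra fish in the water at exactly $p$. The same fish in reserve has infinite marginal value.

Severe catastrophes are not needed. Let $Z=1$, $\delta=0$ and $Y=y$ for any fixed $y\in(0,1)$, and suppose that

$$\lambda\ln(1/y)<r<\lambda(1/y-1).$$

The left inequality says that the logarithm of a depleted stock drifts upward. It implies that Eq. (2) holds for small $\rho$ and that $\theta\to0$ as $\rho\to0$. The right inequality then gives $R>1$ for small $\rho$.

In this example the lake is never empty. Also $X_t\ge\min(x,b)\,y^{N_t}$, where $N_t$ counts catastrophes, so $\mu(X_t)$ has finite moments of all orders at every date. The infinity comes from the option to wait for long runs of bad luck. This is a dismal theorem with bounded shocks, known parameters and constant marginal utility.

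## 3. The value and management of a small reserve—how much we should care

An infinite derivative says little about magnitudes or about policy. To obtain both, we assume in this section that

$$Y\le Z,\quad Z>0\ \text{ a.s.},\quad R>1,\quad\text{and either (A) }R<\infty\ \text{ or (B) }P(Y=0)>0. \tag{9}$$

The moment condition in (A) holds, for example, if $Y$ is bounded away from zero or has a bounded density.

Put $\ell=\lambda/(r+\delta)$ and define a measure $\nu$ on $[0,1]$ by

$$\int f\,d\nu=\ell\,E\int_Y^Zu^{\theta-1}f(Y/u)\,du. \tag{10}$$

It is absolutely continuous on $(0,1]$ and has an atom at zero exactly in case (B). By Eq. (3), its total mass is

$$\|\nu\|=\frac{\ell}{\theta}E[Z^\theta-Y^\theta]\le1-\frac{\rho}{r\theta}<1.$$

Also $\int\xi^{\theta-1}\nu(d\xi)=R$.

In case (A) there is therefore a unique $\kappa\in(0,1-\theta)$ with $\int\xi^{-\kappa}\nu(d\xi)=1$. Equivalently, $\gamma=\theta+\kappa$ is the unique root in $(\theta,1)$ of

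$$\lambda E\big[Y^{\theta-\gamma}Z^\gamma-Y^\theta\big]=(r+\delta)\gamma. \tag{11}$$

In case (B) we put $\kappa=0$ and $\gamma=\theta$.

We have $\Gamma'(0+)>0$ and $\Gamma(1)=\theta(r+\delta)(\|\nu\|-1)<0$. So $\Gamma$ has a unique root $s^*\in(0,1)$, and it is positive on $(0,s^*)$ and negative on $(s^*,1]$. This root defines our policy.

**The share rule.** Harvest everything above $b$. Whenever the reserve's share $A/(X+A)$ of all surviving fish exceeds $s^*$, release just enough to bring the share back to $s^*$.

Let $W^*(x,a)$ be the payoff of this rule. To express it, put $n^*=(1-s^*)/s^*$, $q=1-\int\xi^\theta\nu(d\xi)>0$, and

$$c=\frac{q\,(n^*)^{\theta-1}}{\int(1-\xi)(1+n^*\xi)^{\theta-1}\nu(d\xi)},\qquad g_0(n)=c(1+n)^\theta-n^\theta. \tag{12}$$

Define

$$C=\frac{\int\xi^{-\kappa}\int_{n^*\xi}^{n^*}n^{\kappa-1}g_0(n)\,dn\;\nu(d\xi)}{\int\xi^{-\kappa}\ln(1/\xi)\,\nu(d\xi)}\ \text{ in case (A)},\qquad C=\frac{c\,\nu\{0\}}{1-\nu(0,1]}\ \text{ in case (B)}. \tag{13}$$

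The next lemma treats a depleted lake, where growth is nearly linear. Let $\mathcal L_0$ denote $\mathcal L$ with $G(x)$ replaced by $rx$.

**Lemma 2.** The constant $C$ is positive and finite. There is a continuous function $J\ge0$ on $[0,\infty)^2$, which is $C^1$ for $x,a>0$, such that with $U=x^\theta+J$:

(i) $U=c(x+a)^\theta$ for $x\le n^*a$.

(ii) $\mathcal L_0J\le0$, with equality for $x\ge n^*a$.

(iii) $U_a\ge U_x\ge c_1(x+a)^{\theta-1}$ for some $c_1>0$.

(iv) As $a\to0$, we have $a^{-\gamma}J\to Cx^{-\kappa}$ and $a^{-\gamma}J_x\to-\kappa Cx^{-\kappa-1}$, uniformly for $x$ in compact subsets of $(0,\infty)$. Moreover, $a^{-\gamma}x^{\kappa+1}|J_x|$ is bounded.

Crowding and harvesting keep the lake below its linear growth path, which makes the reserve more valuable. The correction solves a linear equation. Put $\alpha=\lambda+\rho+\gamma\delta$ and

$$\mathcal L_\gamma f=Gf'+\lambda E[Z^\gamma f(Yx)]-\alpha f,\qquad F(x)=\kappa x^{-\kappa-1}(rx-G(x)).$$

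Note that $\mathcal L[a^\gamma f(x)]=a^\gamma\mathcal L_\gamma f$.

**Lemma 3.** There is exactly one $\chi\in C[0,b]\cap C^1(0,b]$ with

$$\mathcal L_\gamma\chi=-F\ \text{ on }(0,b],\qquad\chi(0)=0,\qquad\chi'(b)=\kappa b^{-\kappa-1}. \tag{14}$$

It is nonnegative, and $G(x)\chi'(x)\to0$ as $x\to0$.

Both lemmas are proved in Appendix A. Put $\phi(x)=x^{-\kappa}+\chi(x)$ for $x\le b$ and $\phi(x)=\phi(b)$ for $x>b$. Then $\phi$ is positive and $C^1$ on $(0,\infty)$, with $\phi'(b)=0$. In case (B), $\phi\equiv1$.

**Proposition 3.** Assume Eqs. (2) and (9). For every $x>0$,

$$\lim_{a\downarrow0}\frac{W(x,a)-V(x)}{a^\gamma}=\lim_{a\downarrow0}\frac{W^*(x,a)-V(x)}{a^\gamma}=vC\phi(x). \tag{15}$$

**Proof.** Fix the initial stock, and let $\bar x$ exceed both it and $K$ by at least one. In the first two steps, $(x,a)$ denotes a generic state with $x\le\bar x$.

*Step 1: an approximate value function.* Extend $\chi$ beyond $b$ by $\chi=\phi-x^{-\kappa}\ge0$, and put $\Delta=vC(\mathcal L_\gamma\chi+F)$. The function $\Delta$ is continuous and vanishes on $(0,b]$.

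Let $\zeta$ be smooth with values in $[0,1]$, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Put $\chi_\eta(x)=\zeta(x/\eta)\chi(x)$. Since $\chi$ and $G\chi'$ vanish at zero and $G(x)\le rx$, we have $\mathcal L_\gamma\chi_\eta\to\mathcal L_\gamma\chi$ uniformly on $(0,\bar x]$ as $\eta\to0$. Define

$$B^0=V+vJ+vCa^\gamma\chi_\eta=V_1+vU+vCa^\gamma\chi_\eta.$$

By the second expression and Lemma 2(i), $B^0$ is $C^1$ on $\{a>0\}$, including at $x=0$.

We have $\mathcal LJ=\mathcal L_0J+(G-rx)J_x$. By Lemma 2(iv), $a^{-\gamma}(G-rx)J_x\to CF$ uniformly on $(0,\bar x]$ as $a\to0$. The convergence is uniform near zero because both functions are $O(x^{1-\kappa})$ there, uniformly in $a$.

Given $\varepsilon>0$, we can therefore fix $\eta$, with $2\eta$ below both $b$ and the initial stock, such that for all small $a$,

$$\big|\mathcal LB^0-\mathcal LV-v\mathcal L_0J-a^\gamma\Delta\big|\le\varepsilon a^\gamma\quad\text{on }(0,\bar x]. \tag{16}$$

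Lemma 2(iv) also gives

$$B^0_x=\mu+a^\gamma\big(vC\phi'+o(1)\big)\quad\text{uniformly on }[2\eta,\bar x]. \tag{17}$$

*Step 2: the upper bound.* Let $M=(\max G+2)/\rho$, so that $\mathcal L_\gamma(x+M)\le-2$. Put

$$B=B^0+\varepsilon a^\gamma(x+M).$$

We check the three inequalities of Lemma 1 for all sufficiently small $a>0$.

First, Eq. (16) and Lemma 2(ii) give $\mathcal LB\le\mathcal LV+a^\gamma(\Delta-\varepsilon)$. Choose $b'\in(b,\bar x)$ with $\Delta\le\varepsilon$ on $(0,b']$. Then $\mathcal LB\le0$ on that interval, and by continuity at $x=0$. On $[b',\bar x]$, $\mathcal LV$ is negative and bounded away from zero, so $\mathcal LB\le0$ there as well.

Second, $U_a\ge U_x$ and $\chi_\eta\ge0$, while $V_1'$ and $\chi_\eta'$ are bounded. Hence

$$B_a-B_x\ge\gamma\varepsilon Ma^{\gamma-1}-O(1)>0,$$

because $\gamma<1$.

Third, Lemma 2(iii) gives $B_x\ge vc_1(x+a)^{\theta-1}-O(1)$, so $B_x\ge p$ on some fixed interval $[0,x_1]$ with $0<x_1<b$. Choose $b''\in(\max(x_1,2\eta),b)$ with $vC\phi'\ge-\varepsilon/2$ on $[b'',\bar x]$. On this interval, Eq. (17) gives

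$$B_x\ge p+a^\gamma(\varepsilon/2+o(1))\ge p.$$

On $[x_1,b'']$, $\mu-p$ is positive and bounded away from zero, and $B_x=\mu+O(a^\gamma)$. So $B_x\ge p$ throughout.

Lemma 1(ii) now gives $W\le B$ for small $a$. Therefore

$$\limsup_{a\downarrow0}\,a^{-\gamma}\big(W(x,a)-V(x)\big)\le vC\phi(x)+\varepsilon(x+M).$$

*Step 3: the lower bound.* We may take the initial stock $x\le b$. Let $a$ be so small that $n^*a<\eta$.

Under the share rule, $0<n^*A_t\le X_t\le b$ and $A_t\le a$ at all times. Indeed, between catastrophes $X$ does not fall and $A$ does not rise, and each release restores $X=n^*A$. At these states $\mathcal LV=\mathcal L_0J=\Delta=0$, so Eq. (16) gives $\mathcal LB^0\ge-\varepsilon a^\gamma$.

Harvesting occurs only at $b$, at rate $G(b)$. There $|B_x^0-p|\le\varepsilon a^\gamma$ for small $a$, by Eq. (17).

Every release moves the state along a segment on which the lake stock is at most $n^*$ times the reserve, and hence below $\eta$. On such a segment $U_a=U_x$ and $\chi_\eta=0$, so $B^0_x-B^0_a=V_1'$, which is bounded. The total amount released is at most $a$.

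Apply the identity (A.1) of Appendix A to $B^0$, take expectations, and let $t\to\infty$. This yields

$$W^*(x,a)\ge B^0(x,a)-\varepsilon a^\gamma\,\frac{1+G(b)}{\rho}-O(a).$$

Since $a^{-\gamma}(B^0(x,a)-V(x))\to vC\phi(x)$, $W^*\le W$, and $\varepsilon$ is arbitrary, Eq. (15) follows. □

The share $s^*$ and the exponent $\gamma$ depend on the growth function only through $r$. The rule never empties the reserve, even after a total collapse. The harvesting target need not be changed to attain the leading term.

Proposition 3 also determines the demand for reserves.

**Corollary.** Assume Eqs. (2) and (9), and let a reserve cost $k>p$ per unit to set up. For every $x>0$ an optimal size exists, and every optimal size $a(k)$ is positive. As $k\to\infty$,

$$a(k)\sim\big(\gamma vC\phi(x)/k\big)^{1/(1-\gamma)}.$$

**Proof.** Lemma 1 gives $W\le p(x+a)+p\max G/\rho$. Together with concavity and Eq. (15), this shows that a maximizer of $W-ka$ exists, is positive, and tends to zero as $k\to\infty$. Comparing chords in Eq. (15) shows that both one-sided derivatives of the concave function $W(x,\cdot)$ are asymptotic to $\gamma vC\phi(x)a^{\gamma-1}$. At a maximizer, $k$ lies between them. □

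Table 1 illustrates the results with the growth and discount rates used by Nævdal (2016), and one catastrophe per fifty years on average.

**Table 1.** Rounded values for $r=1$, $\rho=0.05$, $\lambda=0.02$, $Z=1$, $\delta=0$ and a fixed surviving fraction $Y$.

| $Y$ | $\theta$ | $R$ | Order of $W-V$ | $s^*$ |
|---|---|---|---|---|
| 0.02 | 0.054 | 0.79 | $a$ | – |
| 0.01 | 0.054 | 1.54 | $a^{0.88}$ | 0.014 |
| 0.001 | 0.056 | 13.5 | $a^{0.54}$ | 0.064 |
| 0 | 0.070 | $\infty$ | $a^{0.07}$ | 0.26 |

The last row is the total collapse considered by Nævdal, now recurrent. Here the formulas reduce to

$$\gamma=\theta=\frac{\rho+\lambda}{r},\qquad s^*=\Big(\frac{\lambda}{\lambda+\rho}\Big)^{1/(1-\theta)},\qquad C=\Big(\frac{s^*}{1-s^*}\Big)^{1-\theta}.$$

After each collapse the rule releases 74 percent of the reserve and holds back the rest for later collapses.

## 4. Summary and conclusion

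The infinite value of the last fish can be ignored when valuing fish in a healthy lake, because those fish die in the same catastrophes that make the survivors valuable. For fish kept elsewhere, it carries over to every positive lake stock exactly when $R>1$. Under the conditions in Eq. (9), a small reserve is then worth a fractional power of its size, some reserve is worth setting up at any finite unit cost, and capping its share of the surviving fish is optimal to leading order.

The analysis has limits. As in Nævdal's model, stocks are perfectly divisible and can recover from any positive level. We have also assumed a constant hazard rate. We have not found the exact optimal policy for a reserve of given positive size. Proposition 3 does not cover refilling, reserves that can be wiped out or hit harder than the lake, or the case where $R=\infty$ although $Y>0$ almost surely. The threshold in Proposition 2 applies in these last three cases.

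## Appendix A. Remaining proofs

### Proof of Lemma 1

As long as the path stays where $B$ is $C^1$, the change-of-variables formula for paths of finite variation gives

$$\begin{aligned}\int_{[0,t]}e^{-\rho u}p\,dH_u+e^{-\rho t}B(X_t,A_t)={}&B(x,a)+\int_0^te^{-\rho u}\mathcal LB\,du+\mathcal N_t\\&+\int_{[0,t]}e^{-\rho u}\big\{(p-B_x)\,dH_u+(B_x-B_a)\,dQ_u\big\}.\end{aligned} \tag{A.1}$$

At a lump-sum harvest or release, the integrand is averaged over the segment crossed. The term $\mathcal N$ is the compensated sum of the discounted jumps of $B$ caused by catastrophes. It is a martingale with mean zero because $B$ is bounded. Under the hypotheses, both integrals on the right are nonpositive. If $B_a=B_x$, this remains so when $Q$ is not monotone.

In case (i), stop when $X+A$ first falls to $\eta$ or below. The resulting inequality extends across the last step by continuity of $B$. Take expectations, and let $t\to\infty$ and $\eta\to0$. No harvest is omitted in the limit, since the origin is absorbing.

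In case (ii), apply the same policy from $(x,a+\eta)$. The lake stock and the harvest are unchanged, and the reserve stays above $\eta D_t>0$. Hence $W(x,a)\le B(x,a+\eta)$. Let $\eta\to0$. □

### Proof of Proposition 1

We seek a solution of $\mathcal L\Phi=0$ on $(0,K)$ of the form $\Phi(x)=x^\theta\big(1+\int_0^xw\big)$. By Eq. (3), the equation becomes

$$G(x)w(x)=\theta\Big(r-\frac{G(x)}{x}\Big)\Big(1+\int_0^xw\Big)+\lambda E\Big[Y^\theta\int_{Yx}^xw\Big].$$

The ratio $(r-G(x)/x)/G(x)$ is bounded near zero, and $\lambda E[Y^\theta(1-Y)]<r$ by Eq. (2). After division by $G$, the right side is therefore a contraction on bounded continuous functions on a short interval $(0,x_0]$. The solution extends to $(0,K)$, since on compact subintervals this is a linear Volterra equation with bounded kernel. In particular, $\Phi'(x)=\theta x^{\theta-1}+O(x^\theta)$ near zero.

Write the equation as

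$$G\Phi'=\rho\Phi+\lambda E[\Phi(x)-\Phi(Yx)].$$

This shows that $\Phi'$ has no first zero, so $\Phi'>0$. It also shows that $\Phi'\ge\rho\Phi/G\to\infty$ as $x\to K$. Differentiating gives $\Phi\in C^2(0,K)$ and, near zero,

$$G\Phi''=(\lambda+\rho-G')\Phi'-\lambda E[Y\Phi'(Yx)]=r\theta(\theta-1)x^{\theta-1}+O(x^\theta)<0,$$

where $Y\Phi'(Yx)$ is read as zero when $Y=0$. Hence $\Phi''$ has a first zero $b\in(0,K)$.

Put $v=p/\Phi'(b)$. Let $\tilde V=v\Phi$ on $[0,b]$, and continue it linearly with slope $p$. Then $\tilde V$ is concave and $C^2$ on $(0,\infty)$, has the stated slopes, and satisfies Eq. (4). On $[b,\infty)$ the function

$$\mathcal L\tilde V=pG(x)+\lambda E\tilde V(Yx)-(\lambda+\rho)\tilde V(x)$$

is strictly concave. Its value and derivative vanish at $b$, because $\mathcal L\tilde V$ is $C^1$ and is zero to the left of $b$. It is therefore negative beyond $b$.

Lemma 1(i), with $\bar a=0$ and $B=\tilde V(x+a)$, gives $V\le\tilde V$. For the policy that harvests everything above $b$, both integrals on the right of Eq. (A.1) vanish up to the first total collapse, if any. After such a collapse, the payoff and $\tilde V$ are both zero. Hence $V=\tilde V$. □

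### Proof of Lemma 2

*The constant $c$.* For $n>0$ and $s=1/(1+n)$, Eq. (10) gives

$$\int(1+n\xi)^{\theta-1}\nu(d\xi)=\ell E\int_Y^Z(u+nY)^{\theta-1}du=(1+n)^{\theta-1}\Big(1+\frac{\Gamma(s)}{\theta(r+\delta)s}\Big). \tag{A.2}$$

At $n=n^*$ the last factor equals one. Let $I$ be the denominator in Eq. (12). It follows that

$$(1+n^*)^\theta-\int(1+n^*\xi)^\theta\nu(d\xi)=n^*I,\qquad I=(1+n^*)^{\theta-1}-\int\xi(1+n^*\xi)^{\theta-1}\nu(d\xi).$$

The first identity and the definition of $c$ give

$$g_0(n^*)=\int g_0(n^*\xi)\,\nu(d\xi). \tag{A.3}$$

Since $\xi(1+n\xi)^{\theta-1}\le\xi^\theta(1+n)^{\theta-1}$, the second identity gives $I\ge q(1+n^*)^{\theta-1}$. Thus $0<c\le(n^*/(1+n^*))^{\theta-1}$, which makes $g_0$ strictly decreasing on $[0,n^*]$. Eq. (A.3) then implies $g_0(n^*)\ge\|\nu\|g_0(n^*)$, so $g_0(n^*)\ge0$. Hence $g_0>0$ on $[0,n^*)$ and $C>0$.

*Construction.* Consider the continuous nonincreasing functions $g:[0,\infty)\to[0,c]$ that equal $g_0$ on $[0,n^*]$ and for which $g(n)+n^\theta$ is nondecreasing. This class is closed under uniform limits and contains $g_0(\min(n,n^*))$.

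Consider the map that replaces $g(n)$, for $n\ge n^*$, by $\int g(n\xi)\nu(d\xi)$. It preserves the class, by Eq. (A.3) and the identity

$$\int g(n\xi)\,\nu(d\xi)+n^\theta=\int\big[g(n\xi)+(n\xi)^\theta\big]\nu(d\xi)+qn^\theta. \tag{A.4}$$

It is a contraction with modulus $\|\nu\|<1$. Let $g$ be its fixed point, and put $J(x,a)=a^\theta g(x/a)$ and $J(x,0)=0$. Part (i) is immediate.

*Smoothness and part (ii).* For $x\ge n^*a>0$, the fixed-point equation reads

$$J(x,a)=\ell E\int_{Ya}^{Za}J(Yx,u)\,\frac{du}{u}.$$

Since $0\le J(\cdot,u)\le cu^\theta$, we may differentiate under the expectation and obtain

$$aJ_a=\ell E[J(Yx,Za)-J(Yx,Ya)]. \tag{A.5}$$

The function $J$ is homogeneous of degree $\theta$, so it is $C^1$ in this region, one-sidedly at the boundary.

For any $C^1$ function $P$ that is homogeneous of degree $\theta$, Euler's identity and Eq. (3) give

$$\mathcal L_0P=-(r+\delta)aP_a+\lambda E[P(Yx,Za)-P(Yx,Ya)].$$

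Thus $\mathcal L_0x^\theta=0$, and $\mathcal L_0J=0$ for $x\ge n^*a$.

The region $x\le n^*a$ is preserved by catastrophes, because $Y\le Z$. In that region, therefore,

$$\mathcal L_0J=\mathcal L_0U=c(x+a)^\theta\,\Gamma\Big(\frac{a}{x+a}\Big)\le0.$$

On the ray $x=n^*a$, both one-sided values of $\mathcal L_0J$ vanish. The one-sided values of $J_a$ must then agree, and by homogeneity $J$ is $C^1$ across the ray.

*Part (iii).* Eqs. (A.5) and (10) give $J_a(n,1)=\int J_a(n\xi,1)\nu(d\xi)$ for $n\ge n^*$. Put

$$e(n)=J_a(n,1)-c\theta(1+n)^{\theta-1}.$$

This function is continuous and vanishes on $[0,n^*]$. For $n\ge n^*$ we have $\Gamma(1/(1+n))\ge0$, so Eq. (A.2) gives $e(n)\ge\int e(n\xi)\nu(d\xi)$. Since $\|\nu\|<1$, $e$ cannot have a negative minimum on any interval $[0,N]$. Therefore

$$U_a\ge c\theta(x+a)^{\theta-1}.$$

For $x\ge n^*a$, integrating this inequality in the second argument from $a$ to $x/n^*$ gives $U\le c(x+a)^\theta$. Euler's identity then yields

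$$xU_x=\theta U-aU_a\le c\theta x(x+a)^{\theta-1}\le xU_a.$$

In the same region, Eq. (A.4) gives $U_x\ge q\theta x^{\theta-1}$. Together with part (i), this proves (iii) with $c_1=\theta\min(c,q)$.

*Part (iv).* It suffices to show that, as $n\to\infty$,

$$n^\kappa g(n)\to C,\qquad n^{\kappa+1}g'(n)\to-\kappa C. \tag{A.6}$$

The boundedness claim then follows, since $n^{\kappa+1}g'(n)$ is continuous and tends to zero as $n\to0$. By Eq. (A.5) and Euler's identity,

$$ng'(n)=\theta g(n)-\ell E\big[Z^\theta g(nY/Z)-Y^\theta g(n)\big],\qquad n\ge n^*. \tag{A.7}$$

In case (B), the monotone function $g$ has a limit, which satisfies $g(\infty)=c\,\nu\{0\}+g(\infty)\nu(0,1]$. Hence $g(\infty)=C$. The right side of Eq. (A.7) tends to $\theta\big(C-c\,\nu\{0\}-C\nu(0,1]\big)=0$.

In case (A), we use the key renewal theorem (Feller, 1971, Section XI.1) in the following form. Let $\pi$ be an absolutely continuous probability law on $[0,\infty)$ with finite mean $\bar\pi$. Let $f$ be continuous and bounded in absolute value by a decaying exponential. If $h$ is locally bounded and $h(t)=f(t)+\int_0^th(t-u)\pi(du)$ for $t\ge0$, then $h(t)\to\bar\pi^{-1}\int_0^\infty f$.

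Take $h(t)=e^{\kappa t}g(n^*e^t)$, and let $\pi$ be the law of $\ln(1/\xi)$ under the probability measure $\xi^{-\kappa}\nu(d\xi)$. Its mean is finite because $R<\infty$ and $\kappa<1-\theta$. The fixed-point equation for $g$ is the renewal equation with

$$f(t)=e^{\kappa t}\int_{[0,e^{-t})}g_0(n^*e^t\xi)\,\nu(d\xi).$$

This function is continuous, and $0\le f(t)\le cRe^{-(1-\gamma)t}$ by Markov's inequality. Evaluating $\int f$ by Fubini's theorem and the substitution $n=n^*e^t\xi$ gives the first limit in Eq. (A.6), with $C$ as in Eq. (13).

In particular, $n^\kappa g(n)$ is bounded. So $n^\kappa Z^\theta g(nY/Z)$ is dominated by a multiple of the integrable variable $Z^\gamma Y^{-\kappa}$. Multiplying Eq. (A.7) by $n^\kappa$ and using Eq. (11), we obtain

$$n^{\kappa+1}g'(n)\to\theta C-\ell C\,E[Z^\gamma Y^{-\kappa}-Y^\theta]=(\theta-\gamma)C=-\kappa C.\qquad\square$$

### Proof of Lemma 3

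Let $x_t$ solve $\dot x_t=G(x_t)$ with $x_0=x$. It reaches $b$ at time $T(x)=\int_x^bdy/G(y)$. Write $\mathcal M\chi(x)=\lambda E[Z^\gamma\chi(Yx)]$.

Given the differential equation, the boundary condition at $b$ is equivalent to $\alpha\chi(b)=\kappa rb^{-\kappa}+\mathcal M\chi(b)$. Variation of constants therefore shows that Eq. (14) is equivalent to $\chi(0)=0$ and

$$\chi(x)=\int_0^{T(x)}e^{-\alpha t}(F+\mathcal M\chi)(x_t)\,dt+\frac{e^{-\alpha T(x)}}{\alpha}\big(\kappa rb^{-\kappa}+\mathcal M\chi(b)\big).$$

We have $0\le F=O(x^{1-\kappa})$, $x_t\le xe^{rt}$, and $T(x)\to\infty$ as $x\to0$. So the right side maps the continuous functions on $[0,b]$ that vanish at zero into themselves. It preserves nonnegativity and is a contraction with modulus at most $\lambda/\alpha<1$. Its fixed point is the unique solution. Finally, $G\chi'=\alpha\chi-\mathcal M\chi-F\to0$ as $x\to0$. □

## References

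Alvarez, L.H.R., Rakkolainen, T.A., 2009. Optimal payout policy in presence of downside risk. Math. Methods Oper. Res. 69, 27–58.

Clark, C.W., Munro, G.R., 1975. The economics of fishing and modern capital theory: a simplified approach. J. Environ. Econ. Manag. 2, 92–106.

Cohen, D., 1966. Optimizing reproduction in a randomly varying environment. J. Theor. Biol. 12, 119–129.

Feller, W., 1971. An Introduction to Probability Theory and Its Applications, vol. II, 2nd ed. Wiley, New York.

Grafton, R.Q., Kompas, T., Ha, P.V., 2009. Cod today and none tomorrow: the economic value of a marine reserve. Land Econ. 85, 454–469.

Hobson, D., Zhu, Y., 2014. Optimal consumption and sale strategies for a risk averse agent. arXiv:1409.3394.

Martin, I., 2013. The Lucas orchard. Econometrica 81, 55–111.

Nævdal, E., 2016. Catastrophes and ex post shadow prices—How the value of the last fish in a lake is infinity and why we should not care (much). J. Econ. Behav. Organ. 132, 153–160.

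Nævdal, E., Skonhoft, A., 2018. New insights from the canonical fisheries model—Optimal management when stocks are low. J. Environ. Econ. Manag. 92, 125–133.

Reed, W.J., 1979. Optimal escapement levels in stochastic and deterministic harvesting models. J. Environ. Econ. Manag. 6, 350–363.

Tenhumberg, B., Tyre, A.J., Shea, K., Possingham, H.P., 2004. Linking wild and captive populations to maximize species persistence: optimal translocation strategies. Conserv. Biol. 18, 1304–1314.

Weitzman, M.L., 2009. On modeling and interpreting the economics of catastrophic climate change. Rev. Econ. Stat. 91, 1–19.
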